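# A Short Proof of NP-Completeness for Nash Equilibria with Strategic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapron and Samieefar showed that five questions about approximate Nash equilibria of bi-matrix games are NP-complete under polynomial additive approximation. They ask for an equilibrium with statistically far strategies, with disjoint supports, with supports that partition the strategy set, or with no small positive probabilities, and for two equilibria that are far apart. We prove all five hardness results with one game and two elementary lemmas, by a reduction from Set Splitting. For games with $n$ strategies, the proof covers every distance threshold between an inverse polynomial and $1$, and every probability threshold between an inverse polynomial and $1/n$. We also supply a proof of membership in NP, using a sampling theorem of Grigoriev and Pasechnik. A small modification of the game shows that the exact partition problem is NP-complete.

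## 1 Introduction

Every finite game has a mixed Nash equilibrium [12], although finding one is PPAD-complete already for two players [3]. Once the equilibrium is required to have an additional property, it may fail to exist, and deciding whether it exists is often NP-complete [4, 7]. It is then natural to ask whether the hardness survives a small additive error in the equilibrium conditions.

### 1.1 Equilibrium with Strategic Constraints

Kapron and Samieefar [9] studied this question for properties that limit the overlap between the players' strategies, with motivation from resource allocation and behavioral game theory. In *disjoint Nash*, no pure strategy is used by both players. In *partition Nash*, every pure strategy is used by exactly one. In *$\delta$-far Nash*, the two mixed strategies have statistical distance at least $\delta$.

Their main theorem says that these problems are NP-complete under polynomial additive approximation. It also covers the existence of two distant equilibria, and *$\theta$-major Nash*, in which every positive probability must exceed $\theta$.

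### 1.2 Main Results

We give a short proof of all five parts of this theorem (Theorem 3.3). For games with $n$ strategies and any constant $c$, it applies whenever $n^{-c}\le\delta\le1$ and $n^{-c}\le\theta\le1/n$. A single game serves for all five problems, and the only outside fact used for hardness is the NP-completeness of Set Splitting.

The same two lemmas give a direct reduction to exact partition Nash (Theorem 3.4), which is posed as an open problem in [9]. We do not treat the other results of [9], such as those on constrained (social) equilibria.

### 1.3 Related Work

Gilboa and Zemel [7] proved NP-hardness for several properties of exact equilibria, and McLennan and Tourky [11] gave simple proofs of such results using imitation games. Conitzer and Sandholm [4] obtained many hardness results from a single reduction from SAT. Schoenebeck and Vadhan [14] adapted that reduction to payoff guarantees under inverse polynomial error. For constant error, conditional lower bounds for two distant equilibria appear in [1, 5].

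The proof in [9] builds on [4, 14]. For disjoint Nash, it analyzes a game with fourteen payoff rules through eight lemmas, which rest on three further lemmas about the game of [14]. Two more games handle different ranges of $\delta$. Major Nash is derived from further games containing a generalized rock-paper-scissors.

Several of our ingredients come from these papers.

- From [4] we take the fallback option, the comparison of its payoff with the social welfare, and the clause strategies, which become our edge strategies.
- The use of social welfare to bound the probability of unwanted outcomes in an approximate equilibrium is from [14].
- Penalizing the diagonal, replacing the fallback by a sub-game with small equilibrium probabilities, spreading a little probability to obtain a partition, and duplicating strategies all occur in [9].

Our contribution is the reduction from Set Splitting and a choice of payoffs under which one threshold argument replaces the separate constructions and case analyses. We know of no other proof of the five-part theorem. Our comparisons, including the status of the open problem, refer to the arXiv text of [9]; we have not compared with later accounts such as [13].

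## 2 Preliminaries

### 2.1 Game Theory Definitions

A *bi-matrix game* consists of a set $S$ of $n$ pure strategies, common to both players, and payoff functions $U_1,U_2:S\times S\to\mathbb Q$. A *mixed strategy* is a probability vector $x$ indexed by $S$. We write $\mathrm{Supp}(x)$ for its support and $x(T)=\sum_{s\in T}x_s$. Payoffs extend bilinearly to mixed strategies, and $U_1+U_2$ is the *social welfare*. The bracket $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

**Definition 2.1.** A profile $(x,y)$ is an *$\epsilon$-Nash equilibrium* if, for every $s\in S$,
$$U_1(s,y)\le U_1(x,y)+\epsilon\qquad\text{and}\qquad U_2(x,s)\le U_2(x,y)+\epsilon .$$

By linearity, the same inequalities then hold for mixed deviations.

### 2.2 Computational Complexity Definitions

As in [9], input games have payoffs in $[0,1]$. Under *POLY-approx*, the error $\epsilon=1/k$ is part of the input, with $k$ written in unary. *EXACT* means $\epsilon=0$.

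**Definition 2.2.** A *hypergraph* $H=(V,E)$ consists of a finite set $V$ of vertices and a nonempty family $E$ of subsets of $V$, called edges. A *splitting* is a partition $(A,B)$ of $V$ such that every edge meets both $A$ and $B$.

*Set Splitting*, the problem of deciding whether a hypergraph has a splitting, is NP-complete ([10]; see also [6, Problem SP4]).

## 3 Equilibria with Strategic Constraints

### 3.1 Problem Definitions

A parameter is a rational number $\alpha(n)\in[0,1]$ computable in time polynomial in $n$. It is *poly-bounded* if $\alpha(n)\ge n^{-c}$ for some constant $c$ and all large $n$.

**Definition 3.1.** Given a game and an error $\epsilon$, we consider the following questions.

- **(a) $\delta$-far Nash.** Is there an $\epsilon$-Nash equilibrium $(x,y)$ with $\|x-y\|_1\ge2\delta$?
- **(b) Disjoint Nash.** Is there one with $\mathrm{Supp}(x)\cap\mathrm{Supp}(y)=\emptyset$?
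- **(c) Partition Nash.** Is there one in which $\mathrm{Supp}(x)$ and $\mathrm{Supp}(y)$ partition $S$?
- **(d) Two $\delta$-distant equilibria.** Are there two, $(x,y)$ and $(x',y')$, with $\max(\|x-x'\|_1,\|y-y'\|_1)\ge2\delta$?
- **(e) $\theta$-major Nash.** Is there one in which every positive entry of $x$ and $y$ exceeds $\theta$?

**Remark 3.2.** The formal definition of "poly-bounded" in [9] is written $O(1/n^k)$, while the introduction of [9] asks that $\delta$ exceed an inverse polynomial. We follow the latter. Some lower bound is necessary, since for $\delta=0$ the answer to (a) is always yes. Also, [9] fixes no formula for the distance in (d). Our proof works equally well with the minimum or the sum in place of the maximum.

### 3.2 Main Theorems

**Theorem 3.3.** *Let $\delta$ and $\theta$ be poly-bounded, with $\theta(n)\le1/n$. For bi-matrix games, problems (a)–(e) are NP-complete under POLY-approx.*

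This is the main theorem of [9], where (d) and (e) are asserted only for some choice of the parameter.

**Theorem 3.4.** *For bi-matrix games, EXACT partition Nash is NP-complete.*

### 3.3 Technical Overview

In the reductions from SAT, the players must agree on an assignment. This calls for variable strategies that force nearly uniform play, and then for duplicated literals that separate the supports. In our game each player takes one side of a splitting. The supports are disjoint from the start, and uniform play need not be enforced.

Each player also has a mixed fallback strategy $z$ that always earns $0$. The social welfare is $0$ if the players choose distinct vertices or both fall back, and at most $-1$ otherwise. Hence, in an approximate equilibrium, the strategies of noticeable probability either yield a splitting or are all fallback strategies. In the second case both players are close to $z$. Since $z$ has a small positive entry, this rules out all five properties at once.

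## 4 Proofs of Main Theorems

### 4.1 Hardness and Theorem 3.3

Given $H=(V,E)$, let $S$ be the disjoint union of $V$, $E$ and $F=\{f,g\}$. Put $n=|S|\ge3$ and let $K\ge4n$ be an integer. Define $u:S\times S\to\mathbb Z$ by the following table.

| $u(s,t)$ | $t\in V$ | $t\notin V$ |
|:--|:--:|:--:|
| $s\in V$ | $-[s=t]$ | $-2$ |
| $s\in E$ | $1-n\,[t\in s]$ | $-2$ |
| $s\in F$ | $0$ | $0$ |

Let $a$ and $z$ be the vectors that vanish outside $F$ and have
$$(a_f,a_g)=(1,\,1-K),\qquad (z_f,z_g)=\left(1-\tfrac1K,\,\tfrac1K\right).$$
The game $\mathcal G(H,K)$ has payoffs
$$U_1(s,t)=u(s,t)+a_sa_t,\qquad U_2(s,t)=u(t,s)-a_sa_t .$$
These lie in $[-K^2,K^2]$, and we rescale them in Section 4.1.2.

Call a pair $(s,t)$ *good* if $s$ and $t$ are distinct vertices or both belong to $F$, and *bad* otherwise. The game has two basic properties.

- **(P1)** *A player who uses $z$ earns $0$ against every strategy.* Indeed, $u(s,\cdot)=0$ for $s\in F$, and $\langle a,z\rangle=0$.
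- **(P2)** *The social welfare is $0$ at good pairs and at most $-1$ at bad pairs.* The welfare is $u(s,t)+u(t,s)$. Both terms are $0$ at a good pair, and both are $-1$ if $s=t\in V$. At every other pair, one term is $-2$ and the other is at most $1$.

#### 4.1.1 Essential Lemmas for Theorem 3.3

**Lemma 4.1.** *Let $(A,B)$ be a splitting of $H$, and let $x$ and $y$ be uniform on $A$ and $B$. Then $(x,y)$ and $(y,x)$ are EXACT Nash equilibria of $\mathcal G(H,K)$.*

*Proof.* Since $\langle a,y\rangle=0$, either player earns $u(s,y)$ by playing $s$ against $y$. This is $0$ for $s\in A\cup F$ and negative for $s\in B$. Every edge meets $B$, so it earns at most $1-n/|B|<0$. Thus $x$ is a best response to $y$ for either player. The same argument applies with $A$ and $B$ exchanged. ∎

**Lemma 4.2.** *Suppose that $H$ has no splitting, and let $0\le\tau\le K^{-2}$. Every $(\tau^2/2)$-Nash equilibrium $(x,y)$ of $\mathcal G(H,K)$ satisfies*
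$$\|x-z\|_1\le3n\tau\qquad\text{and}\qquad\|y-z\|_1\le3n\tau .$$

*Proof.* By (P1), each player earns at least $-\tau^2/2$. The expected welfare is therefore at least $-\tau^2$, and (P2) gives
$$\sum_{(s,t)\text{ bad}}x_sy_t\le\tau^2. \tag{1}$$
The welfare is also at most $0$, so each player earns at most $\tau^2/2$. Hence
$$\text{no deviation earns more than }\tau^2. \tag{2}$$

Let $A=\{s:x_s>\tau\}$ and $B=\{t:y_t>\tau\}$. These sets are nonempty because $n\tau<1$. By (1), every pair in $A\times B$ is good. So either $A$ and $B$ are disjoint subsets of $V$, or $A\cup B\subseteq F$.

In the first case, some edge $e$ misses $A$ or $B$, since otherwise $(A,V\setminus A)$ would be a splitting. Suppose that $e$ misses $B$. It earns $1$ against every element of $B$ and at least $1-n$ against anything else, so
$$U_1(e,y)\ge1-n\,y(S\setminus B)\ge1-n^2\tau\ge\tfrac{15}{16}>\tau^2 .$$
This contradicts (2). If $e$ misses $A$, the column player has the same deviation.

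Hence $A\cup B\subseteq F$, and $r:=y(S\setminus F)\le(n-2)\tau$. The row deviations $f$ and $g$ earn $\langle a,y\rangle$ and $-(K-1)\langle a,y\rangle$, so (2) gives $|\langle a,y\rangle|\le\tau^2\le\tau$. Since $\langle a,y\rangle=1-r-Ky_g$, we obtain $|y_g-z_g|\le n\tau/K$. The entries of $y-z$ sum to zero, and therefore
$$\|y-z\|_1\le2\bigl(r+|y_g-z_g|\bigr)\le3n\tau .$$
The column deviations $f$ and $g$ earn $-\langle a,x\rangle$ and $(K-1)\langle a,x\rangle$, which gives the same bound for $x$. ∎

#### 4.1.2 Proof of Hardness in Theorem 3.3

*Proof.* Choose an integer $c\ge1$ such that $\delta,\theta\ge n^{-c}$ for all large $n$. After adding isolated vertices to $H$, we may assume that these bounds hold for our $n$. Set
$$K=4n^c,\qquad \epsilon=\frac1{4K^6}.$$
The reduction outputs $\epsilon$ and the game $\mathcal G(H,K)$, with every payoff $p$ replaced by $(p+K^2)/(2K^2)\in[0,1]$. This takes polynomial time, including writing $1/\epsilon$ in unary. The $\epsilon$-Nash equilibria of the rescaled game are the $(\tau^2/2)$-Nash equilibria of $\mathcal G(H,K)$ for $\tau=K^{-2}$.

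*Suppose that $H$ has a splitting $(A,B)$.* Take $x$ and $y$ from Lemma 4.1. Their supports are disjoint, so $\|x-y\|_1=2$, and their positive entries exceed $1/n\ge\theta$. Thus $(x,y)$ witnesses (a), (b) and (e), and together with $(y,x)$ it witnesses (d).

For (c), let $y'=(1-\frac\epsilon2)y+\frac\epsilon2w$, where $w$ is uniform on $E\cup F$. Replacing $y$ by $y'$ changes each expected payoff in the rescaled game by at most $\epsilon/2$. So $(x,y')$ is an $\epsilon$-Nash equilibrium, and its supports $A$ and $B\cup E\cup F$ partition $S$.

*Suppose that $H$ has no splitting.* By Lemma 4.2, every strategy occurring in an $\epsilon$-Nash equilibrium is within $\ell_1$ distance $3n/K^2<1/K$ of $z$. Any two such strategies are at distance less than $2/K<\delta$, which excludes (a) and (d). Each such strategy gives $g$ a probability strictly between $0$ and $2/K$. Both players therefore use $g$, which excludes (b) and (c). Since $2/K<\theta$, it also excludes (e). ∎

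### 4.2 Membership in NP and Theorem 3.3

Membership is stated without proof in [9]. For $\epsilon>0$, the equilibrium conditions remain quadratic even after the supports are fixed, so we include an argument. It is independent of the reduction.

**Lemma 4.3.** *Fix $k$. Real solvability of a system of at most $k$ quadratic equations and arbitrarily many weak linear inequalities, all with rational coefficients, is in NP.*

The proof is in Appendix A. To apply the lemma, describe an $\epsilon$-Nash equilibrium by the two quadratic equations $p_i=U_i(x,y)$, the linear conditions that $x$ and $y$ are probability vectors, and the linear inequalities
$$U_1(s,y)\le p_1+\epsilon,\qquad U_2(x,s)\le p_2+\epsilon\qquad(s\in S).$$

- For (a), guess signs $\sigma_s\in\{-1,1\}$ and add $\sum_s\sigma_s(x_s-y_s)\ge2\delta$.
- For (d), take two copies of the system, guess the player whose strategies are far apart, and express the distance in the same way.
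- For (b), (c) and (e), guess supports of the required kind and set all other probabilities to zero. Require each probability in a support to be at least $\theta+\eta$, reading $\theta=0$ in (b) and (c). Here $\eta$ is a new variable, made positive by the conditions $\eta\ge0$ and $\eta\eta'=1$ for another new variable $\eta'$.

Each system has at most four quadratic equations. This completes the proof of Theorem 3.3. ∎

### 4.3 EXACT Partition Nash and Theorem 3.4

*Proof.* Membership in NP is the case $\epsilon=0$ of Section 4.2.

For hardness, add two new vertices $v_1,v_2$ and the edge $\{v_1,v_2\}$ to $H$. This does not affect whether a splitting exists. If one does, we may choose it with $v_1\in A$ and $v_2\in B$. Form $\mathcal G=\mathcal G(H,4n)$ from the enlarged hypergraph.

Let $T_1$ and $T_2$ be disjoint copies of $E\cup F$, and let $S^*=V\cup T_1\cup T_2$. For $i=1,2$, define $\pi_i:S^*\to S$ to fix $V$, send each element of $T_i$ to its original, and send all of $T_{3-i}$ to $v_i$. The reduction outputs the game $\mathcal G^*$ on $S^*$ with payoffs
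$$U_i^*(s,t)=U_i\bigl(\pi_1(s),\pi_2(t)\bigr),$$
rescaled to $[0,1]$. Both maps are onto, so a profile is a Nash equilibrium of $\mathcal G^*$ exactly when its image is a Nash equilibrium of $\mathcal G$.

If $H$ has a splitting, take the equilibrium of Lemma 4.1 and let player $i$ spread the probability of $v_i$ evenly over $\{v_i\}\cup T_{3-i}$. The image is unchanged, and the supports $A\cup T_2$ and $B\cup T_1$ partition $S^*$.

If $H$ has no splitting, Lemma 4.2 with $\tau=0$ shows that every equilibrium of $\mathcal G^*$ has image $(z,z)$. Neither player then uses a vertex, so the supports do not cover $S^*$. ∎

## 5 Conclusion and Open Problems

The five hardness results have a common source. It is NP-hard to distinguish games having an exact equilibrium with disjoint supports from games in which, for a suitable inverse polynomial error, every approximate equilibrium is close to one known profile $(z,z)$.

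We have not optimized this error, and it is much smaller than $\delta$. The question raised in [9], of how large the error must be before a $\delta$-far equilibrium is guaranteed, is not settled here. It would also be interesting to find an equally short reduction using only the payoffs $0$ and $1$.

## Appendix A Technical Lemmas

### A.1 Proof of Lemma 4.3

We use the following case of [8, Theorem 1.2], obtained by taking the outer polynomial there to be a sum of squares.

**Theorem (Grigoriev and Pasechnik).** *Fix $k$. Given $k$ polynomials of degree at most two with integer coefficients, in any number of variables, one can compute in polynomial time a finite subset of their common real zero set that meets every connected component of that set.*

The sample points are given by real univariate representations, in which the coordinates of a point are rational functions of one real algebraic number. A rational linear inequality can be tested at such a point in polynomial time by univariate sign determination [2, Chapter 10]. The passage from inequalities to equations below is standard; compare [2, Chapter 13].

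*Proof of Lemma 4.3.* Let $X$ be the solution set. For a subset $I$ of the inequalities, let $Z_I$ be the set of points that satisfy the quadratic equations and make every inequality in $I$ tight. Summing squares expresses tightness as one more quadratic equation, so the theorem applies to $Z_I$ after clearing denominators.

The verifier guesses $I$, computes sample points of $Z_I$, and accepts if one of them satisfies all the inequalities. Acceptance implies $X\ne\emptyset$.

Conversely, suppose that $X\neq\emptyset$, and choose $I$ maximal subject to $X\cap Z_I\ne\emptyset$. By maximality, every inequality outside $I$ is strict at every point of $X\cap Z_I$. Hence $X\cap Z_I$ is open in $Z_I$. It is also closed and nonempty, so it contains a connected component of $Z_I$, and therefore a sample point. ∎
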